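# Improving on Carathéodory's Bound Is NP-Hard, Even When Two Vertices Suffice

Claude

*Autonomous unpublished manuscript*

A point of an $n$-dimensional polytope given by rational inequalities can be written, in polynomial time, as a convex combination of $n+1$ vertices. We prove that, unless $\mathsf P=\mathsf{NP}$, no polynomial algorithm can always manage with $n$ vertices. This holds even if the point is promised to be the midpoint of two vertices and the polytope is simple with $O(n)$ facets. For general polyhedra it is NP-hard to distinguish a point that needs no extreme ray from one that needs $n$ of them. These reductions use numbers with polynomially many digits. For integer data of magnitude $O(n^3)$ we prove NP-hardness of the gap $2$ versus $n^{1-\delta}$, for every fixed $\delta>0$.

---

Let $P=\{x\in\mathbb R^n: Ax\ge b\}$ be a rational polyhedron that has a vertex. By the theorems of Minkowski and Carathéodory, each $x\in P$ has a representation

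$$x=\sum_{i=1}^{p}\lambda_i x^i+\sum_{j=1}^{s}\mu_j q^j,\qquad \sum\lambda_i=1,\quad \lambda\ge0,\quad \mu\ge 0, \tag{1}$$

with $p\le n+1$ vertices $x^i$ and $s\le n$ extreme rays $q^j$. Grötschel, Lovász, and Schrijver [14] computed such a representation for polytopes by the ellipsoid method. Akgül [1] computed one with $n(2n+1)$ simplex pivots and included the unbounded case.

In applications each term of (1) is a schedule, a route, or a switch setting, and one wants few of them. A given point may have a far shorter representation than these algorithms guarantee. The question is whether any efficient algorithm can profit from this.

Finding a shortest representation is NP-hard for the Birkhoff polytope [9] and the correlation polytope [5]. It is APX-hard for the decomposition of a flow into paths [15]; see also [13]. For the related problem of finding a sparsest solution of an explicit linear system, a factor $2^{\log^{1-\delta}n}$ is excluded unless NP has quasi-polynomial algorithms [2]. The lower bounds of [17] for approximate representations concern points that have no short representation at all. These results leave room for algorithms that improve greatly on $n+1$ whenever the optimum is small. We show that for general polytopes there is no such room.

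Let $\Sigma\subset\mathbb R^n$ be the simplex spanned by the origin and the unit vectors, and let $\bar x=\mathbf 1/(n+1)$ be its barycenter. Distances are measured in the $\ell_1$ norm.

**THEOREM 1:** Suppose we are given a nondegenerate system of $O(n)$ rational inequalities, defining a polytope $P\subset \mathbb R^n$ with $\bar x$ in its interior. It is NP-hard to distinguish the following cases.

- **(Y)** $\bar x$ is the midpoint of two vertices of $P$.
- **(N)** For each $j$, every point of a $j$-dimensional face of $P$ lies within $2^{-n}$ of a $j$-dimensional face of $\Sigma$. In particular, $\bar x$ is not a convex combination of $n$ vertices of $P$.

If the number of inequalities is unrestricted, the problem is also W[1]-hard with parameter $n$. Under the Gap Exponential Time Hypothesis (Gap-ETH), it then has no algorithm with running time $f(n)\cdot(\text{input size})^{o(n)}$.

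The last assertion in (N) follows from the first. Each of the $n+1$ barycentric coordinates of $\bar x$ exceeds $2^{-n}$, whereas a vertex of $P$ has only one barycentric coordinate exceeding $2^{-n}$.

The gap cannot be widened, since vertices are easy to recognize and $n+1$ terms always suffice. Thus, viewed as approximation algorithms for the number of vertices, the algorithms of [1,14] have ratio $(n+1)/2$, and no polynomial algorithm has a smaller ratio unless $\mathsf P=\mathsf{NP}$. The bound on $s$ in (1) is optimal in the same sense.

**THEOREM 2:** Suppose we are given a nondegenerate system of $O(n)$ rational inequalities, defining a polyhedron in $\mathbb R^n$ with a vertex, and an interior point. It is NP-hard to distinguish the case in which the point is the midpoint of two vertices from the case in which every representation (1) of it has $s\ge n$.

Both theorems use large numbers. With small numbers we obtain a slightly smaller gap.

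**THEOREM 3:** Fix $\delta>0$. Suppose we are given a polytope in $\mathbb R^n$ by inequalities with integer data of magnitude $O(n^3)$, and that it contains $(2,\dots,2)$. It is NP-hard to distinguish the case in which this point is the midpoint of two vertices from the case in which it needs at least $n^{1-\delta}$ vertices.

The proof of Theorem 1 converts degeneracy into short representations. If $2d$ inequalities in $d$ variables meet at a vertex, then after a very slight tilting they can fix $d$ further variables at any prescribed values. A nondegenerate system tilted in the same way can fix none.

Section 1 collects two algebraic lemmas and the hardness results that we quote. Section 2 builds systems that are either nondegenerate or highly degenerate. Sections 3, 4, and 5 prove the three theorems. Throughout, $\mathbf 1$ is a vector of ones, $\sigma(x)$ is the sum of the coordinates of $x$, and $\|x\|$ is the $\ell_1$ norm. $A_T$ consists of the rows of $A$ indexed by $T$. "Compute" means compute in deterministic polynomial time.

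## 1. PRELIMINARIES

Consider a system $Ax\ge b$ with $m$ rows. For a solution $x$, let $I(x)$ be the set of rows that are tight at $x$. A *dependency on $T$* is a row vector $\gamma$ that vanishes outside $T$ and satisfies $\gamma A=0$. The dependencies on $T$ form a space of dimension

$$\nu(A_T)=|T|-\operatorname{rank}A_T,$$

which does not decrease when $T$ is enlarged. Since $\gamma b=\gamma Ax$ for $\gamma$ supported on $I(x)$,

$$A\text{ and }[A\,|\,b]\text{ have the same dependencies on }I(x). \tag{2}$$

The *excess* of a feasible system is the maximum of $\nu(A_{I(x)})$ over its solutions. The system is *nondegenerate* if its excess is zero. A polytope with a nondegenerate description is simple. If $A$ has full column rank, every nonempty face contains a vertex, so the excess is attained at a vertex.

A *circuit* is a nonzero dependency with minimal support. Every dependency is a sum of circuits whose nonzero entries agree with it in sign [18]. Suppose $A$ is integral and $\Delta\ge1$ bounds the absolute values of its minors. By Cramer's rule every circuit then has a positive multiple with integer entries of absolute value at most $\Delta$, and we always scale circuits in this way. Such a $\Delta$, and a bound on the coordinates of all vertices, can be computed [19].

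The first lemma is standard. Part (b) is the perturbation method of Charnes [8], applied to some of the rows.

**LEMMA 1:** Let $Ax\ge b$ be a rational system.

(a) One can compute $\eta>0$ with the following property. If $\|b'-b\|_\infty\le\eta$ and the rows in $T$ are tight at a solution of $Ax\ge b'$, then they are tight at some solution of $Ax\ge b$.

(b) Given a set $J$ of rows and a rational tolerance $\eta>0$, one can compute $b'$ by lowering the entries $b_i$, $i\in J$, by at most $\eta$, so that the following holds. At every solution of $Ax\ge b'$, all dependencies on the tight rows vanish on $J$.

**PROOF:** After multiplying by a common denominator, assume that $A$ and $b$ are integral.

(a) Take $\eta=1/(2m\Delta)$, and let $x'$ be the given solution. Suppose $Ax\ge b$, $A_Tx=b_T$ is infeasible. Farkas' lemma gives $\gamma$ with $\gamma A=0$, $\gamma b>0$, and $\gamma_i\ge0$ for $i\notin T$. One of the circuits in the decomposition of $\gamma$ has the same properties, so assume that $\gamma$ is a circuit. Then $\gamma b\ge1$, and
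$$0=\gamma Ax'\ge\gamma b'\ge 1-m\Delta\eta>0,$$
a contradiction.

(b) Let $\theta=\min\{\eta,1/(2m\Delta)\}$ and $b_i'=b_i-\theta^i$ for $i\in J$. If the assertion fails, some circuit $\gamma$ on the tight rows is nonzero on $J$. By (2),
$$0=\gamma b'=\gamma b-\sum_{i\in J}\gamma_i\theta^i .$$
The right side is a nonzero integer polynomial in $\theta$. If its lowest term has degree $j$, that term has absolute value at least $\theta^j$. The other terms total at most $m\Delta\theta^{j+1}\le\theta^j/2$, a contradiction. ■

The second lemma supplies columns that behave generically on all sets of rows at once. The matrix and the degree argument are due to Gabizon and Raz [12], who work over finite fields.

**LEMMA 2:** Given a rational matrix $A$ with $m$ rows and a positive integer $D$ in unary, one can compute a positive integer $m\times D$ matrix $H$ such that, for every set $T$ of rows:

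(a) $\nu([A\,|\,H]_T)=\max\{0,\nu(A_T)-D\}$;

(b) if $\nu(A_T)\ge D$ and $A_Tx+H_Tw=0$, then $w=0$.

**PROOF:** Assume that $A$ is integral, and put $H_{ij}=\theta^{ij}$ with $\theta=1+(m^2\Delta)^m$. Both assertions follow if the map $\gamma\mapsto\gamma H$, restricted to the dependencies on $T$, has rank $\rho=\min\{D,\nu(A_T)\}$. Indeed, (a) gives the dimension of its kernel. In (b) the map is onto, and $\gamma Hw=0$ for every dependency $\gamma$ on $T$.

Exactly $\nu(A_T)$ rows of $A_T$ are linear combinations of earlier ones. Hence there are circuits $\gamma^1,\dots,\gamma^\rho$ on $T$ whose last nonzero positions satisfy $i_1<\dots<i_\rho$. Consider the polynomial
$$\det\Big(\sum_i\gamma^l_i X^{ij}\Big)_{l,j=1}^{\rho}.$$
The entry $(l,j)$ has degree $i_lj$. By the rearrangement inequality, the diagonal product has strictly larger degree than every other product in the expansion, so the polynomial is nonzero. Its coefficients are integers whose absolute values total at most $\rho!(m\Delta)^\rho<\theta$. Thus $\theta$ is not a root, and $\gamma^1H,\dots,\gamma^\rho H$ are linearly independent. ■

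We quote three results on the independence number $\alpha(G)$ of a graph with $N$ nodes. Call $G$ *$k$-partitioned* if its nodes are given as a disjoint union of cliques $V_1,\dots,V_k$. In that case $\alpha(G)\le k$.

**(H1)** There is a constant $c_0$ such that distinguishing $\alpha(G)=k$ from $\alpha(G)\le k/3$ is NP-hard for $k$-partitioned graphs with all $|V_i|\le c_0$. This is the PCP theorem [3] combined with the reduction of [11]. Each random string of the verifier contributes the clique of its accepting views.

**(H2)** Given $G$ and $k$, distinguishing $\alpha(G)\ge k$ from $\alpha(G)\le k/3$ is W[1]-hard with parameter $k$ [16]. Under Gap-ETH, as formulated in [6], it cannot be done in time $f(k)N^{o(k)}$ [6].

**(H3)** For every fixed $0<\beta<1/2$, distinguishing $\alpha(G)\ge N^{1-\beta}$ from $\alpha(G)\le N^\beta$ is NP-hard [20].

**REMARK:** In (H2) we may assume that $G$ is $k$-partitioned. Take nodes $(i,a)$, where $1\le i\le k$ and $a$ is a node of $G$. Join distinct nodes $(i,a)$ and $(i',a')$ if $i=i'$, or $a=a'$, or $aa'$ is an edge. The new graph has independence number $\min\{k,\alpha(G)\}$.

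## 2. THE ALGORITHM EXCESS

- Input: a $k$-partitioned graph $G$ with nodes $1,\dots,N$ and edge set $E$, and an integer $g\ge3$.
- Output: a system $Cy\ge c$ with $c<0$, having $(g+2)k$ variables and $(3g+1)N+|E|$ rows, whose excess is
$$\max\{0,\ g(3\alpha(G)-k)\}. \tag{3}$$
- Complexity: polynomial in $N$, $k$, and $g$.

### Procedure and Justification

Introduce two variables $\xi_i,\zeta_i$ for each clique $V_i$. For $a\in V_i$ define the affine function
$$\ell_a=\zeta_i-2a\xi_i+a^2 .$$
For each node $a$, write the row $\ell_a\ge0$ a total of $3g+1$ times. For each edge $aa'$, write the row $\ell_a+\ell_{a'}\ge1/2$. Apply Lemma 1(b) to the edge rows with tolerance $1/4$, and call the result $Ax\ge b$. The origin satisfies all rows strictly, so $b<0$.

We claim that this system has excess $3g\,\alpha(G)$. At any solution the set $S=\{a:\ell_a=0\}$ is independent, because the edge rows require $\ell_a+\ell_{a'}\ge1/4$. Its members lie in different cliques, so their linear forms are linearly independent. No dependency on the tight rows involves an edge row. Therefore
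$$\nu(A_{I(x)})=(3g+1)|S|-|S|=3g|S| .$$
Conversely, let $S$ be any independent set. Put $\xi_i=a$ if $S\cap V_i=\{a\}$ and $\xi_i=0$ if $S\cap V_i=\emptyset$, and put $\zeta_i=\xi_i^2$. Then $\ell_a=(a-\xi_i)^2$ for $a\in V_i$. This is zero on $S$ and at least one elsewhere, so all rows hold. The claim follows.

Next apply Lemma 2 to the augmented matrix $\hat A=[A\,|\,b]$ with $D=gk$, and output

$$Ax+Hw\ge b. \tag{4}$$

Let $T$ be the set of tight rows at a solution $(x,w)$ of (4). By (2) and Lemma 2(a),

$$\nu([A\,|\,H]_T)=\nu([\hat A\,|\,H]_T)=\max\{0,\nu(\hat A_T)-gk\}. \tag{5}$$

If this number is positive, Lemma 2(b) gives $w=0$. Then $x$ solves $Ax\ge b$ with $I(x)=T$, and so $\nu(\hat A_T)\le3g\,\alpha(G)$. Hence the excess of (4) is at most (3). Equality follows from (5) on taking $w=0$ and an $x$ that attains the excess of $Ax\ge b$. ■

### Remarks

1. If $\alpha(G)\le k/3$, the output is nondegenerate. If $\alpha(G)=k$, its excess is $2gk$, which exceeds the number of variables. Testing for degeneracy has long been known to be NP-complete [7,10]. What we need is this gap.
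2. The use of one coordinate plane for each node to be chosen is familiar from parameterized lower bounds in geometry; see, e.g., [4].

## 3. THE MAIN REDUCTION

**PROPOSITION:** Let $Cy\ge c$ be a rational system with $c<0$, with $m_0$ rows, and with fewer than $d$ variables, where $d\ge2$ is given in unary. Let $e$ be its excess, which need not be known. Put $n=2d$ and $\varepsilon=2^{-n}$.

One can compute at most $2m_0+4d+2$ inequalities defining a polytope $P\subset\mathbb R^n$ that has $\bar x$ in its interior and lies within distance $\varepsilon$ of $\Sigma$. Moreover:

(i) if $e\le d$, the computed system is nondegenerate;

(ii) if $e=d$, then (Y) holds;

(iii) if $e=0$, then (N) holds.

**PROOF:** We first pass to a system with positive coefficients and then couple two copies of it.

*Positive coefficients.* Delete dependent columns of $C$. Then add new variables, each with the single row $y_j\ge-1$, until there are $d-1$ variables. Scale the rows so that $c=-\mathbf 1$, and scale the variables so that all $|C_{ij}|\le1/2$. These operations preserve the excess, and $C$ now has rank $d-1$.

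For $u\in\mathbb R^d$ let $\tilde u=(u_1,\dots,u_{d-1})$, and consider

$$\sigma(u)+C_i\tilde u\ge0\quad\text{for all rows }i,\qquad \sigma(u)\ge1. \tag{6}$$

We call these the *main rows* and write them as $Bu\ge b^0$. The matrix $B$ has rank $d$, and its entries lie in $[1/2,3/2]$.

The system (6) also has excess $e$. To see this, note that $u\mapsto y=\tilde u/\sigma(u)$ maps its solutions onto those of $Cy\ge-\mathbf 1$ and preserves the tightness of each row $i$. A vector $(\gamma,\gamma_0)$ on the tight rows of (6) is a dependency exactly when $\gamma C=0$ and $\gamma\mathbf 1+\gamma_0=0$. But $\gamma C=0$ implies $\gamma\mathbf 1=-\gamma Cy=0$. So the conditions say that $\gamma C=0$ and $\gamma_0=0$, and the dependencies of the two systems correspond. In particular, (6) has a vertex $u^*$ with $d+e$ tight rows.

Compute an integer $L\ge1$ that bounds the absolute values of the coordinates of all vertices of (6). Add the *bounds* $u_j\ge-L$, and apply Lemma 1(b) to them with tolerance $1$. The result is

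$$Bu\ge b^0,\qquad u\ge-l,\qquad\text{with } L\le l_j\le L+1. \tag{7}$$

It is satisfied by $u^*$. Its excess is $e$, because no dependency on tight rows involves a bound. Let $\eta\le1$ be given by Lemma 1(a) for (7), and put $\Lambda=16dL$.

Suppose $u$ solves (7) after each right-hand side has been changed by at most $\eta$. Let $u^+$ and $u^-$ be its positive and negative parts. Then

$$\|u^-\|\le d(L+2)\le\Lambda/4. \tag{8}$$

If a main row is tight, then $\tfrac12\|u^+\|-\tfrac32\|u^-\|\le2$. Hence $\|u\|\le4+4d(L+2)$, and so

$$\|u\|\le\Lambda\quad\text{whenever a main row is tight.} \tag{9}$$

*The polytope.* Apply Lemma 2 to $B$ with $D=d$ to obtain $H$. Put
$$M=5\Lambda/\varepsilon,\qquad W=(n+1)M,\qquad \tau=\frac{\eta}{3nM\max_{i,j} H_{ij}} .$$
We call $u$ and $u'$ the *halves* of $z=(u,u')\in\mathbb R^n$, and we abbreviate $t=u+u'-2M\mathbf 1$. Consider

$$
\begin{aligned}
&Bu+\tau Ht\ge b^0, && u\ge-l,\\
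&Bu'+\tau Ht\ge b^0, && u'\ge-l,\\
&4\Lambda\le\sigma(z)\le W.
\end{aligned} \tag{10}
$$

Apply Lemma 1(b), with tolerance $\eta$, to the $n$ bounds and the two *sum rows* in the last line. Let $Z$ be the solution set of the resulting system, and let $P=Z/W$. We have used the lemmas a constant number of times, so the construction takes polynomial time. There are at most $m_0+d$ main rows for each half, which gives the stated number of inequalities.

The bounds and the upper sum row make $Z$ bounded. At $z=M\mathbf 1=W\bar x$ we have $t=0$ and all rows hold strictly. Thus $\bar x$ is interior to $P$.

Let $z\in Z$. The bounds give (8) for both halves, and hence

$$\|z\|=\sigma(z)+2\|z^-\|\le\sigma(z)+\Lambda. \tag{11}$$

Therefore $\|t\|\le W+1+\Lambda+nM\le3nM$, and $\|\tau Ht\|_\infty\le\eta$. If we hold $t$ at its value at $z$, each half solves (7) with right-hand sides changed by at most $\eta$. Consequently (9) applies to each half. By Lemma 1(a), moreover,

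$$\text{the tight rows of a half are all tight at some solution of (7).} \tag{12}$$

Call a half *small* if one of its main rows is tight. At most one half is small, by (9), since $\sigma(z)\ge4\Lambda-1>2\Lambda$.

*Proof of (i).* By the last application of Lemma 1(b), a dependency on the tight rows at $z$ involves only main rows. All tight main rows belong to one half, say $u$. Let $T$ be their index set. By (12), $\nu(B_T)\le e\le d$. In the affine coordinates $(u,t)$ these rows have the matrix $[B\,|\,\tau H]_T$, so they are linearly independent by Lemma 2(a).

*Proof of (ii).* Put
$$v=(u^*,\,2M\mathbf 1-u^*),\qquad v'=(2M\mathbf 1-u^*,\,u^*).$$
Both points have $t=0$ and coordinate sum $nM$. The vector $u^*$ satisfies (7). So does $2M\mathbf 1-u^*$, which is at least $M\mathbf 1$ by (9). Hence $v,v'\in Z$. At each of them $d+e=n$ main rows are tight, and these rows are independent by (i). Thus $v$ and $v'$ are distinct vertices with midpoint $W\bar x$.

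*Rounding to the simplex.* For any value of $e$ and any $z\in Z$, let $S$ index the positive coordinates in the halves that are not small. Obtain $\hat z\ge0$ from $z$ by setting all other coordinates to zero. By (8) and (9), $\|z-\hat z\|\le2\Lambda$.

If $\sigma(\hat z)>W$, or if the upper sum row is tight at $z$, then $|\sigma(\hat z)-W|\le2\Lambda+1\le3\Lambda$. In these cases put $z^0=W\hat z/\sigma(\hat z)$, and otherwise put $z^0=\hat z$. Then

$$z^0\in W\Sigma,\qquad \operatorname{supp}z^0= S,\qquad \|z-z^0\|\le5\Lambda\le\varepsilon W. \tag{13}$$

In particular $P$ lies within $\varepsilon$ of $\Sigma$.

*Proof of (iii).* Let $e=0$, and let $z$ lie in a $j$-dimensional face of $Z$. Then at least $n-j$ rows are tight. A small half has at most $d$ tight rows, by (12). In a half that is not small only bounds are tight, and only at coordinates outside $S$. Thus at most $n-|S|$ rows other than the sum rows are tight. The two sum rows are never tight together, so there are three cases.

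1. If the lower sum row is tight, then $\|z\|\le5\Lambda$ by (11). So $z$ is within $\varepsilon W$ of the vertex $0$ of $W\Sigma$.
2. If neither sum row is tight, then $|S|\le j$. The point $z^0$ lies in the face of $W\Sigma$ spanned by $0$ and the vertices indexed by $S$.
3. If the upper sum row is tight, then $|S|\le j+1$ and $\sigma(z^0)=W$. The point $z^0$ lies in the face spanned by the vertices indexed by $S$ alone.

In each case $z/W$ is within $\varepsilon$ of a face of $\Sigma$ of dimension at most $j$. This proves (N). ■

**PROOF OF THEOREM 1:** Run EXCESS on an instance of (H1), where we may assume $k\ge3$, with $g=k$. Apply the Proposition with $d=2gk$, which exceeds the number $(g+2)k$ of variables. By (3), $e=d$ if $\alpha(G)=k$, and $e=0$ if $\alpha(G)\le k/3$. In both cases the resulting system is nondegenerate. It satisfies (Y) in the first case and (N) in the second. Its dimension is $n=4k^2$, and
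$$m_0\le(3k+1)c_0k+c_0^2k^2=O(n).$$

For the parameterized assertions, start from (H2) and take $g=3$. The reduction remains polynomial, and now $n=12k$. ■

For polytopes with $m$ inequalities, (Y) can be tested by examining $m^{O(n)}$ pairs of bases. Under Gap-ETH the exponent of this enumeration therefore has the right order.

Property (N) also rules out several weaker goals. Write $\phi(x)=(1-\sigma(x),x_1,\dots,x_n)$ for the vector of barycentric coordinates.

**COROLLARY:** In case (N) the following hold.

(a) If $\bar x$ is a convex combination of points in faces $F_1,\dots,F_p$ of $P$, then $\sum(\dim F_i+1)\ge n+1$.

(b) In a representation of $\bar x$ by vertices, no vertex has weight above $1/(n+1)+\varepsilon$.

(c) If $x$ is a convex combination of $p\le n$ vertices, then
$$\|\phi(x)-\phi(\bar x)\|_2\ge\sqrt{\frac1p-\frac1{n+1}}-2\varepsilon .$$

**PROOF:** Each coordinate of $\phi$ is $1$-Lipschitz. A point of $F_i$ therefore has at most $\dim F_i+1$ barycentric coordinates above $\varepsilon$, which gives (a).

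For the other parts, take a convex combination $x$ of $p$ vertices, and replace each vertex by the nearby vertex of $\Sigma$. We obtain $x'\in\Sigma$ with $\|x-x'\|\le\varepsilon$. Each weight is at most some coordinate of $\phi(x')$, which gives (b). The vector $\phi(x')$ has at most $p$ nonzero entries, so
$$\|\phi(x')-\phi(\bar x)\|_2^2=\|\phi(x')\|_2^2-\frac1{n+1}\ge\frac1p-\frac1{n+1}.$$
Since $\|\phi(x)-\phi(x')\|_2\le2\varepsilon$, (c) follows. ■

**REMARK:** By Maurey's approximate Carathéodory theorem (see [17]), $p$ vertices achieve Euclidean error at most $\varrho/\sqrt p$ in a polytope contained in a ball of radius $\varrho$. Our polytopes $\phi(P)$ lie in a ball of radius $1+2\varepsilon$. Fix $p\ge2$ and $\omega<1$. By (c), unless $\mathsf P=\mathsf{NP}$, no polynomial algorithm guarantees error $\omega\varrho/\sqrt p$ with $p$ vertices, even when two vertices give error zero.

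## 4. THE UNBOUNDED CASE

We prove Theorem 2 by sending a face to infinity. Let $P$ be the polytope obtained from (H1) in the proof of Theorem 1, so that $n\ge36$. Its sum rows read
$$\kappa_0\le\sigma(x)\le\kappa,\qquad 0<\kappa_0<1\le\kappa\le1+\varepsilon .$$
Let $F=\{x\in P:\sigma(x)=\kappa\}$. Drop the upper sum row, and replace every other row $a_ix\ge b_i$ by

$$\kappa\,a_iy\ge b_i\,(1+\sigma(y)). \tag{14}$$

Let $P^*$ be the resulting polyhedron. The lower sum row now gives $\sigma(y)\ge\kappa_0/(\kappa-\kappa_0)>0$. Hence
$$x=\frac{\kappa y}{1+\sigma(y)},\qquad y=\frac{x}{\kappa-\sigma(x)}$$
are inverse bijections between $P^*$ and $P\setminus F$, and they preserve tight rows.

The change $(a_i,b_i)\mapsto(\kappa a_i-b_i\mathbf 1^T,b_i)$ of the augmented rows is linear and invertible. By (2), the system (14) is nondegenerate, and the vertices of $P^*$ correspond to the vertices of $P$ outside $F$. The image $\bar y$ of $\bar x$ is an interior point of $P^*$. Each of its coordinates equals $1/((n+1)\kappa-n)$, which lies in $[1/2,1]$.

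The recession cone of $P^*$ is given by $\kappa a_iq\ge b_i\sigma(q)$. The lower sum row forces $\sigma(q)\ge0$. If $\sigma(q)=0$, the bounds force $q\ge0$, and so $q=0$. The section of the cone by $\sigma(q)=\kappa$ is exactly $F$. Thus $P^*$ has a vertex, and its extreme rays are generated by the vertices of $F$.

In case (Y), the two vertices constructed in Section 3 have the same coordinate sum as $\bar x$. Their images are therefore vertices of $P^*$ with midpoint $\bar y$.

In case (N), cases 1 and 2 in the proof of (iii), with $j=0$, show that every vertex of $P$ outside $F$ has norm at most $\varepsilon$. So every vertex of $P^*$ has norm at most $2\varepsilon$. Any representation (1) of $\bar y$ can then be written as
$$\bar y=y^0+\sum_{j=1}^s\mu_jq^j,\qquad \|y^0\|\le2\varepsilon,$$
where the $q^j$ are vertices of $F$. Summing coordinates gives $\kappa\sum\mu_j\le n+2\varepsilon$, and hence $\sum\mu_j\le n+1$.

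Each $q^j$ has at most one coordinate above $\varepsilon$. If $s<n$, some coordinate is at most $\varepsilon$ in all the $q^j$. The same coordinate of $\bar y$ is then at most $(n+3)\varepsilon<1/2$, a contradiction. This proves Theorem 2. ■

## 5. THE CASE OF SMALL COEFFICIENTS

For Theorem 3 we couple two copies of a system as before, but we omit the perturbations that require large numbers. We may assume $\delta<1$. Let $G$ be an instance of (H3) with $\beta=\delta/3$. Put $n=2N$ and $R=\lceil N^\beta\rceil$, and choose a prime $\pi$ with $NR<\pi\le2NR$.

Reduce the row vectors $(1,i,\dots,i^{N-1})$, $1\le i\le NR$, modulo $\pi$ to obtain entries in $\{0,\dots,\pi-1\}$. Any $N$ of these vectors are linearly independent, since their determinant is nonzero modulo $\pi$. Distribute them among the nodes, so that node $a$ receives $h_{a1},\dots,h_{aR}$.

For $z=(u,u')\in\mathbb R^n$ put $t=u+u'-4\cdot\mathbf 1$. Impose

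$$u\ge0,\qquad u_a+u_{a'}\ge1\quad(aa'\in E), \tag{15}$$

$$15n\pi\,u_a+h_{ar}t\ge0\qquad(1\le a\le N,\ 1\le r\le R), \tag{16}$$

together with the same rows for $u'$ and the row $\sigma(z)\le2n+2$. The data are integers of magnitude $O(n^3)$. The solution set is a polytope containing $2\cdot\mathbf 1$.

Suppose $\alpha(G)\ge N^{1-\beta}$. Let $S$ be a maximum independent set, and let $u^*$ be the incidence vector of its complement. The point $v=(u^*,\,4\cdot\mathbf 1-u^*)$ is feasible and has $t=0$. Every node outside $S$ has a neighbor in $S$, so the rows of (15) that are tight at $v$ determine $u$. The $R|S|\ge N$ tight rows of (16) then determine $t$. Hence $v$ is a vertex. Interchanging its halves gives another vertex, and the midpoint of the two is $2\cdot\mathbf 1$.

Now suppose $\alpha(G)\le N^\beta$, and let $z$ be a vertex. Since $\|t\|\le5n$, a tight row (16) implies $u_a\le1/3$. By (15), the nodes with such a row form an independent set. Counting both halves, at most $2RN^\beta$ rows of type (16) are tight.

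Let $J$ index the coordinates of $z$ that exceed $1$. The tight rows of type (15) have zero coefficients on $J$, so their rank is at most $n-|J|$. Since all tight rows together have rank $n$,
$$|J|\le2RN^\beta+1\le5N^{2\beta}.$$
In a representation of $2\cdot\mathbf 1$, every coordinate must exceed $1$ in some vertex. Thus at least $n/(5N^{2\beta})$ vertices are needed. This is at least $n^{1-\delta}$ for large $N$, and the finitely many smaller instances can be solved directly. This proves Theorem 3. ■

We do not know whether the exact gap of Theorem 1, $2$ versus $n+1$, remains NP-hard for full-dimensional polytopes with polynomially bounded integer data.

## REFERENCES

[1] Akgül, M., "An Algorithmic Proof of the Polyhedral Decomposition Theorem," *Naval Research Logistics*, **35** (1988).

[2] Amaldi, E. and Kann, V., "On the Approximability of Minimizing Nonzero Variables or Unsatisfied Relations in Linear Systems," *Theoretical Computer Science*, **209**, 237–260 (1998).

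[3] Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M., "Proof Verification and the Hardness of Approximation Problems," *Journal of the ACM*, **45**, 501–555 (1998).

[4] Cabello, S., Giannopoulos, P., Knauer, C., Marx, D., and Rote, G., "Geometric Clustering: Fixed-Parameter Tractability and Lower Bounds with Respect to the Dimension," *ACM Transactions on Algorithms*, **7** (2011).

[5] Caprara, A., Furini, F., Gentile, C., Liberti, L., and Lodi, A., "Hardness of Some Optimization Problems over Correlation Polyhedra," arXiv:2605.02896 (2026).

[6] Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D., and Trevisan, L., "From Gap-ETH to FPT-Inapproximability: Clique, Dominating Set, and More," *Proceedings of FOCS*, 2017.

[7] Chandrasekaran, R., Kabadi, S. N., and Murty, K. G., "Some NP-Complete Problems in Linear Programming," *Operations Research Letters*, **1**, 101–104 (1982).

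[8] Charnes, A., "Optimality and Degeneracy in Linear Programming," *Econometrica*, **20**, 160–170 (1952).

[9] Dufossé, F. and Uçar, B., "Notes on Birkhoff–von Neumann Decomposition of Doubly Stochastic Matrices," *Linear Algebra and its Applications*, **497**, 108–115 (2016).

[10] Dyer, M. E., "The Complexity of Vertex Enumeration Methods," *Mathematics of Operations Research*, **8**, 381–402 (1983).

[11] Feige, U., Goldwasser, S., Lovász, L., Safra, S., and Szegedy, M., "Interactive Proofs and the Hardness of Approximating Cliques," *Journal of the ACM*, **43**, 268–292 (1996).

[12] Gabizon, A. and Raz, R., "Deterministic Extractors for Affine Sources over Large Fields," *Combinatorica*, **28**, 415–440 (2008).

[13] Grigorjew, A., Jiamjitrak, W., Mumey, B., and Tomescu, A. I., "Parameterised Approximation and Complexity of Minimum Flow Decompositions," arXiv:2409.20278 (2024).

[14] Grötschel, M., Lovász, L., and Schrijver, A., "The Ellipsoid Method and its Consequences in Combinatorial Optimization," *Combinatorica*, **1**, 169–197 (1981).

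[15] Hartman, T., Hassidim, A., Kaplan, H., Raz, D., and Segalov, M., "How to Split a Flow?," *Proceedings of IEEE INFOCOM*, 2012.

[16] Lin, B., "Constant Approximating $k$-Clique is W[1]-hard," *Proceedings of STOC*, 2021; arXiv:2102.04769.

[17] Mirrokni, V., Paes Leme, R., Vladu, A., and Wong, S. C., "Tight Bounds for Approximate Carathéodory and Beyond," *Proceedings of ICML*, 2017; arXiv:1512.08602.

[18] Rockafellar, R. T., "The Elementary Vectors of a Subspace of $R^N$," in *Combinatorial Mathematics and its Applications*, University of North Carolina Press, 1969, pp. 104–127.

[19] Schrijver, A., *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[20] Zuckerman, D., "Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, **3**, 103–128 (2007).
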